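# Still Mine After Thinking? The Worst-Case Number of Prompts for Foolproof Ownership Identification of Reasoning LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao showed that hidden decoding parameters cannot disguise a stolen non-reasoning LLM: a few suitable prompts support an asymptotically foolproof test. We ask what happens when the stolen model thinks in private before answering. In our setting the owner sees one yes/no answer per call, the decoding parameters are exact real numbers, and the thinking time $L$ is unbounded but obeys a tail bound. We study how many prompts a foolproof test needs in the worst case over models.

If only temperature is hidden and $L$ has finite mean, two prompts suffice. Truncation is different, because a model can read the digits of a truncation threshold from its own tokens. If $P(L>n)=O(e^{-n/\ell})$, then as $\ell\to\infty$ the number of prompts is $(\ln\frac54+o(1))\ell$ for hidden top-p, and twice that if temperature is also hidden. For min-p on $V$ tokens it is $(\ln\sum_{y=1}^V (y-1)^{y-1}/y^y+o(1))\ell$, whether or not temperature is hidden. For every subexponential tail bound, there is a model that no finite set of prompts can identify under hidden top-p alone. The lower bounds use purpose-built models.

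## Introduction

Many valuable LLMs think before they answer, and providers often keep the thinking private. Someone who steals such a model can do the same. The owner must then recognize it from final answers alone.

For models that do not reason, Bao [1] proved that hidden decoding parameters are no disguise. Under regularity conditions, first-token log-odds depend on just two unknown numbers. Four prompts therefore confine every copy to a set of measure zero, which an independent model almost surely misses. Bao proposed a program of classifying the threat models that admit such foolproof tests.

Hidden reasoning looks like a harmless extension. The adversary gains no new parameters, and the owner can simulate every setting of them. One expects $d$ hidden numbers to sweep out a $d$-dimensional set of behaviors, so that $d+1$ prompts suffice.

This can fail. The hidden tokens are drawn by the hidden decoder, so the model can measure its decoder and answer according to what it finds. A single top-p value can then trace out a space-filling curve. Three lines of earlier work are relevant.

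**#1: Tests on Directly Sampled Tokens**

Black-box tests compare sampled strings or first tokens with a reference [2, 3], sometimes across decoding settings [4]. Decoding parameters can themselves be estimated from outputs [5, 6]. Bruckner's census of single-token fingerprints [7] excludes endpoints with mandatory hidden reasoning and names them as a natural extension. We know of no earlier consistency or impossibility theorem for such endpoints under hidden decoders.

**#2: Watermarks in the Reasoning**

An owner can train a mark into the chain of thought [8, 9]. These methods are invasive, whereas we take the model as given.

**#3: Computing with an Unknown Coin**

The closest mathematics concerns Bernoulli factories, which turn a coin of unknown bias $q$ into one of bias $F(q)$ [10]. The tail of the running time governs the smoothness of $F$, and exponential tails force $F$ to be real-analytic [11, 12]. A coin's bias can also serve as advice to a computation [13]. In learning theory, a hidden chain of thought can increase VC dimension linearly in its length [14].

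Temperature acts like an unknown coin, and our lower bound for it applies [12] directly. Truncation falls outside that theory. We will see that it can fill a cube even with exponential tails.

### The scope of this paper

Let $m^*$ be the worst-case number of yes/no prompts that a foolproof test needs, as defined in the next section. Let $V\ge4$ be the vocabulary size, and put
$$G_r=\sum_{y=1}^r\frac{(y-1)^{y-1}}{y^y},\qquad C_r=\ln G_r,$$
with $0^0=1$. Thus $C_2=\ln\frac54$ and $G_V=e^{-1}\ln V+O(1)$. Write $\Delta$ for a term of absolute value $O(\sqrt{\ell\ln\ell})$ as $\ell\to\infty$ with $V$ fixed.

| Hidden parameters | Tail of $L$ | $m^*$ |
|---|---|---|
| Temperature, with or without top-k | $n^{-s}$ | $1+\max(1,\lfloor 1/(2s)\rfloor)$ |
| Temperature, with or without top-k | $e^{-n/\ell}$ | $2$ |
| Top-p | $e^{-n/\ell}$ | $\ell\ln\frac54+\Delta$ |
| Temperature and top-p | $e^{-n/\ell}$ | $2\ell\ln\frac54+\Delta$ |
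| Min-p, with or without temperature | $e^{-n/\ell}$ | $\ell C_V+\Delta$ |
| Everything listed in [1] except Mirostat 1 and 2 | $e^{-n/\ell}$ | between $(V-3)\ell\ln\frac54+\Delta$ and $(V+10)(1+\ell\ln V)+1$ |
| Top-p | any $e^{-o(n)}$ | $\infty$ |

The upper bounds hold for every choice of prompts, and each lower-bound model defeats every choice. We also show that two prompts suffice against top-p for suitably random models with finite mean thinking time.

We borrow several tools. Lemma 1 is Muroga's capacity calculation [15] for a particular channel. Lemma 2 uses posterior matching [16, 17]. The sampling step in Theorem 2 is Dudley's packing argument [18], and the test follows Cover [19]. The hypothesis of Theorem 7 is a dispersion condition in the spirit of [20].

## Setting

### Threat Model: Hidden Reasoning Under a Hidden Decoder

- The owner knows LLM A completely. She chooses $m$ prompts and a yes/no question about the answer to each. She may call LLM B on these prompts any number of times.
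- **Case 1:** B is A, run with a fixed hidden setting $\theta$ from a known *threat class*. The adversary chooses $\theta$ knowing A, the prompts and the test.
- **Case 2:** B is independent of A, and its vector of $m$ yes-probabilities has a density. This is the absolutely continuous form of Axiom 1 in [1].
- **Goal:** Decide which case holds.

### Justification of assumptions & threats not considered

The owner cannot switch reasoning off or observe its length, which an adversary could pad. As in [1], parameters are exact reals and a test uses finitely many prompts. We make no claim about the running time of our tests. Our lower-bound models are explicit token trees that use exact ties and logits of $-\infty$. We do not claim that training produces them.

### Key Assumptions of the Threat Model

**Assumption 1 (model).** There are countably infinitely many prompts, each the root of a tree of token strings. Leaves mark where generation stops and are labelled yes or no. Every other node has a logit vector in $([-\Lambda,\Lambda]\cup\{-\infty\})^V$ with at least one finite entry, where $\Lambda$ depends only on the model. A *run* is a path from the root, and $L$ is its length.

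**Assumption 2 (decoder).** One setting governs every token. Changes to the logits, including temperature $T>0$, come first. Masks follow in a fixed order, and ties are broken by token index.

- Top-p keeps the shortest initial segment of tokens, in decreasing order of probability, whose mass is at least $p\in(0,1]$.
- Min-p keeps the tokens whose probability is positive and at least $\tau\in[0,1]$ times the largest.

**Assumption 3 (thinking time).** A positive function $\psi(n)\to0$ is given. The adversary's setting must be *admissible*, meaning that $P_\theta(L>n)=O(\psi(n))$ on each chosen prompt.

### Definitions

- The *table* $f(\theta)\in[0,1]^m$ lists the yes-probabilities. The *copy set* $S$ consists of the tables of admissible settings. Distances between tables use the sup norm.
- A test issues a sequence of verdicts. It is *foolproof* if, almost surely, it eventually always says "copy" when the table is in $S$, and eventually always says "not a copy" for Lebesgue-almost every table.
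- $m^*$ is the least $m$ such that every model has $m$ prompts admitting a foolproof test.
- A *piece* is a set of settings with fixed discrete parameters, real parameters in a compact box, and $P_\theta(L>n)\le c\psi(n)$ for all $n\ge1$ and a fixed $c$. Countably many pieces cover the admissible settings.
- $S$ has *dimension at most $D$* if the tables of each piece can be covered by $\varepsilon^{-D-o(1)}$ balls of radius $O(\varepsilon)$, along some sequence $\varepsilon\to0$. If $D<m$, the tables of each piece then have a closure of measure zero.

## Theoretical Consequences of LLM A = LLM B

We first bound the size of the copy set. Implied constants in this section may depend on the model, the piece and $m$.

**Theorem 1:** Suppose the hidden real parameters are $d$ numbers among temperature and logit biases, and the surviving tokens do not depend on them. If $\psi(n)=n^{-s}$, then $S$ has dimension at most $d/\min(1,2s)$.

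*Proof:* Take two settings in one piece at distance at most $\delta$. At every node their token distributions have the same support, and their log-weights differ by $O(\delta)$. Their KL divergence is therefore $O(\delta^2)$. By the chain rule and Pinsker's inequality, the laws of the next $b$ tokens differ by $O(\delta\sqrt b)$ in total variation.

Couple the two runs maximally on successive blocks of lengths $1,2,4,\dots$. They disagree with probability at most
$$\sum_{i\ge0}P_\theta(L\ge2^i)\min\{1,O(\delta2^{i/2})\}=O\big(\delta^{\min(1,2s)}\ln(1/\delta)\big).$$
Now cover the piece by $O(\delta^{-d})$ sets of diameter $\delta$. □

Truncation admits tokens one after another. We model this by a *ladder* with $r$ rungs. Given a real $M\ge1$ and $K\in\{1,\dots,r\}$, let $W_K$ be the distribution on $\{1,\dots,K\}$ with weights $(M,1,\dots,1)$. Put $g(x)=(x-1)^{x-1}/x^x$ and
$$R(1)=1/G_r,\qquad R(y)=g(M+y-1)/G_r\quad(2\le y\le r).$$

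**Lemma 1:** We have $\sum_yR(y)\le1$, with equality if $M=1$. For every $K$ and $Y\sim W_K$, the variable $X=\ln(W_K(Y)/R(Y))$ has mean $C_r$ and lies in $[C_r-\ln r,\ C_r+1]$.

*Proof:* The function $g$ is strictly decreasing, which gives the first claim. Let $Z=M+K-1$. The product $\prod_{y=2}^Kg(M+y-1)$ telescopes to $M^M/Z^Z$. Hence
$$Z(EX-C_r)=M\ln(M/Z)-(K-1)\ln Z-\ln(M^M/Z^Z)=0.$$
Finally, $X-C_r$ equals either $\ln(M/Z)$ or $-\ln(Zg(x))$ for some $x\in[M+1,Z]$. Both lie in $[-\ln r,1]$, since $Z/M\le r$ and $1/(ex)\le g(x)\le1/x$. □

*Comment:* Consider $n$ such variables, with $M$ and $K$ chosen adaptively. The Azuma–Hoeffding inequality gives
$$P\Big(\Big|\sum X-nC_r\Big|>(1+\ln r)\sqrt{n\ln(1/\varepsilon)}\Big)\le2\varepsilon^2\le\varepsilon\qquad(\varepsilon\le\tfrac12).\tag{1}$$
We will use its upper half to limit the adversary and its lower half to construct one.

**Theorem 2:** Let $\psi(n)=e^{-n/\ell}$. Set $(\kappa,r)=(1,2)$ for top-p, $(2,2)$ for temperature and top-p, and $(1,V)$ for min-p with or without temperature. Then $S$ has dimension at most
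$$\kappa\big(\ell C_r+(1+\ln r)\sqrt\ell+1\big)+2.$$

**Theorem 3:** Let $\psi(n)=e^{-n/\ell}$. Allow any decoding parameters listed in [1] except the two Mirostats, and let $d\le V+10$ be the number of real parameters. Then $S$ has dimension at most $d(1+\ell\ln V)$.

Both proofs are deferred (★).

## Theoretical Consequences of a Model That Reads Its Decoder

Let $\phi$ be an unknown number in a bounded open interval $J$. A *probe* chooses thresholds $u_2<\dots<u_r$ in $J$. It returns a uniform element of $\{1,\dots,K\}$, where $K-1$ is the number of thresholds below $\phi$. This is a ladder with $M=1$.

**Lemma 2:** Suppose $\eta\le\frac12$ and
$$(h+1)\ln2\le nC_r-(1+\ln r)\sqrt{n\ln(1/\eta)}.$$
Then there are an adaptive strategy of $n$ probes and disjoint nondegenerate closed intervals $J_w\subset J$, indexed by $w\in\{0,1\}^h$, with two properties:

1. No $J_w$ contains a threshold that the strategy can use.
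2. If $\phi\in J_w$, the strategy outputs $w$ with probability at least $1-\eta$.

*Proof:* Rescale $J$ to $(0,1)$. Put $R(r+1)=0$ and $\pi_K=K(R(K)-R(K+1))$. These numbers are positive, sum to one, and satisfy $\sum_K\pi_KW_K(y)=R(y)$.

Maintain a probability density $\mu$, initially uniform. Place the thresholds so that the $K$th of the $r$ resulting gaps has mass $\pi_K$. On seeing $y$, multiply $\mu$ on the $K$th gap by $W_K(y)/R(y)$. The total mass remains one.

The multiplier is zero for $K<y$, and positive and decreasing for $K\ge y$. So $\mu$ always vanishes to the left of some point $\lambda$, and is positive and nonincreasing to its right.

Fix any $\phi$ that is not a possible threshold. The final value of $\ln\mu(\phi)$ is a sum of $n$ variables as in Lemma 1. By (1), $\mu(\phi)\ge2^{h+1}$ with probability at least $1-\eta$. In that event the shape of $\mu$ forces $0<\phi-\lambda\le2^{-h-1}$.

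Divide $[0,1)$ into $2^h$ equal cells, and output the cell containing $\lambda$. Choose $J_w$ in the interior of the right half of cell $w$, avoiding the finitely many possible thresholds. □

### Probes from standard decoders

In this subsection, unlisted logits are $-\infty$.

**Top-p.** Take $p\in(\frac13,\frac12)$ and put $\omega=1/p-2\in(0,1)$. Logits $(0,0,0)$ give a fair coin on the first two tokens at every temperature.

For $u>0$ and $\nu\in\{1,2\}$, use logits $0,0$ followed by $\nu$ copies of $-u$. The first two tokens have mass above $\frac12$, so no other token survives. The second survives exactly when $1/(2+\nu e^{-u/T})<p$, that is, when
$$u<\phi_\nu:=T\ln(\nu/\omega).$$
This is a probe of $\phi_\nu$ with $r=2$. At a known temperature, $\phi_1$ takes every value in $(1,2)$, and we put $\kappa=1$.

**Temperature and top-p.** The pair $(\phi_1,\phi_2)$ takes every value in $(1,2)\times(2,3)$, since we can solve for $T=(\phi_2-\phi_1)/\ln2$ and $\omega=e^{-\phi_1/T}$. Here $\kappa=2$ and $r=2$.

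**Logit bias and top-p.** Take $T=1$ and $\omega=e^{-2}$, and give each token $y\ge4$ a bias $b_y\in(-1,0)$. Logits $0,0$ on tokens $1,2$ and $-u$ on token $y$ probe the number $2+b_y$. Here $\kappa=V-3$ and $r=2$.

**Min-p.** Fix $T$ and put $\phi=T\ln(1/\tau)$. Logits $(0,0)$ give a fair coin. With logits $(0,-u_2,\dots,-u_V)$, token $y$ survives exactly when $u_y\le\phi$. Restrict $\phi$ to $(0,T\delta)$. Then the surviving weights lie in $[e^{-\delta},1]$, so the output is within $\delta$ of a probe in total variation. Here $\kappa=1$ and $r=V$.

In each case the adversary sets $\kappa$ numbers independently. The law of a probe depends only on the position of its own number among its thresholds.

### Filling a cube

**Theorem 4:** For each of these four threat classes and every large $\ell$, there are an integer $h=\ell C_r-O(\sqrt{\ell\ln\ell})$ and a model with the following properties.

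1. Under the settings above, $P(L>t)\le2e^{-t/\ell}$ for all $t$.
2. Its tables on $\kappa h$ designated prompts include every point of $[1/\ell,\,1-1/\ell]^{\kappa h}$.

For each of the $\kappa$ numbers, the thresholds and the adversary's value can be confined to any prescribed open subinterval $J$ of its range.

*Proof:* Assign $h$ prompts to each number. The groups depend on different numbers, so it suffices to treat one group. Put
$$a=\lceil\log_2\ell\rceil,\quad\beta=2^{-a},\quad\rho=\tfrac12+\beta,\quad n=\lfloor\ell\ln2\rfloor-2-a,\quad\eta=\beta/16.$$
Take the largest $h$ allowed by Lemma 2, which has the stated size. For min-p take $\delta=\eta/n$. In all cases the word is then misread with probability at most $2\eta=\beta/8$.

On the $j$th prompt, the model repeats the following round.

1. Apply Lemma 2 to the current interval, obtaining a word $w$.
2. Toss $a$ fair coins. With probability $1-\rho$, stop and answer with the bit $w_j$, where $1$ means yes.
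3. Otherwise, replace the current interval by the interior of $J_w$.

Each round uses $n+a\le\ell\ln2-2\le\ell\ln(1/\rho)$ tokens. This proves property 1.

Let $F_J(\phi)$ be the table of this procedure started on $J$. We claim that for $\phi$ in the interior of $J_w$,
$$F_J(\phi)=t_w+\sigma_wF_{J_w}(\phi),\tag{2}$$
where the vector $t_w$ and the scalar $\sigma_w$ do not depend on $\phi$.

Indeed, the law of the first round is constant on $J_w$. If the model reads $w'\ne w$, all later thresholds lie in $J_{w'}$, and hence on one side of $J_w$. The rest of the run then has a law that is also constant on $J_w$. So only a correct reading followed by continuation depends on $\phi$. This event has probability $\sigma_w\in[\rho(1-\beta/8),\rho]$, which proves (2).

If $w_j=0$, only misreadings contribute to $t_{w,j}$, so $0\le t_{w,j}\le\beta/8$. If $w_j=1$, the same holds with yes and no exchanged.

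Now let $z\in Q:=[\beta/2,1-\beta/2]^h$ be a target. Set $w_j=1$ exactly when $z_j>\frac12$, and put $z'=(z-t_w)/\sigma_w$. For $w_j=0$ and $\beta\le\frac14$,
$$\frac\beta2\le\frac{3\beta/8}{\rho}\le z'_j\le\frac{1/2}{\rho(1-\beta/8)}\le1-\frac\beta2.$$
The last inequality follows from $(\frac12+\beta)(1-\frac{5\beta}8)\ge\frac12$. The case $w_j=1$ is symmetric, so $z'\in Q$.

Repeat with target $z'$ inside $J_w$, and so on. The resulting nested closed intervals have a common point $\phi$. By (2), $\|F_J(\phi)-z\|\le\rho^i$ for every $i$. Thus $F_J(\phi)=z$, and $Q$ contains the stated cube. □

*Comment:* The match is exact. The adversary can give the stolen model precisely the answer probabilities of any innocent model whose table lies in the cube. Exactness uses unbounded thinking, but a cap of $i$ rounds changes the table by at most $\rho^i$.

The owner might try other prompts. The next theorem removes that option.

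**Theorem 5:** In each case below, there is a single model for which the copy set of *every* choice of $m$ prompts contains a cube.

- (a) The four threat classes above, with $\psi(n)=e^{-n/\ell}$, large $\ell$ and $m=\kappa h$.
- (b) Top-p alone, with any $\psi(n)=e^{-o(n)}$. One model works for all finite $m$.
- (c) Temperature alone, with $\psi(n)=n^{-s}$ and $m=\max(1,\lfloor1/(2s)\rfloor)$.

The proof is deferred (★).

## Determining LLM Ownership Identity

Suppose $S\subseteq\bigcup_iS_i$, where $S_1\subseteq S_2\subseteq\cdots$ are compact sets of measure zero. Such sets exist whenever $S$ has dimension less than $m$.

### The test

Choose $\varepsilon_i>0$ so that the $2\varepsilon_i$-neighborhood of $S_i$ has volume at most $2^{-i}$. At stage $i$, call each prompt often enough that the empirical table is within $\varepsilon_i$ of the true one with probability at least $1-2^{-i}$. Say "copy" exactly when the empirical table is within $\varepsilon_i$ of $S_i$.

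### Properties of the test

By Borel–Cantelli, the estimates are almost surely accurate at all late stages. Every copy is therefore eventually accepted. By Borel–Cantelli again, almost every table lies in only finitely many of the neighborhoods, and is eventually rejected. So the test is foolproof.

Conversely, if $S$ contains a cube, no test is foolproof. The table determines the law of the observations, and almost every point of the cube would have to be both eventually accepted and eventually rejected.

**Theorem 6:** Under Assumptions 1–3, $m^*$ is as given in the table in the Introduction.

*Proof:* The upper bounds follow from the test and Theorems 1–3. In the first two rows, top-k survivors do not depend on temperature, so Theorem 1 applies with $d=1$.

The lower bounds follow from the converse above and Theorem 5. Fewer prompts cannot help, because a coordinate projection of a cube is a cube. For the second row, use a model that draws one token from logits $(1,0)$ and answers with it. Its yes-probability fills an interval. □

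### Robustness

Our constructions coordinate the thresholds at different nodes. For top-p, independent randomness in the logits removes the difficulty.

**Theorem 7:** Let only top-p be hidden. Fix the leaves and their labels, and draw the logit vectors at different nodes independently. Suppose that:

- at every node, the survivors at $p$ and $p'$ differ with probability at most $c|p-p'|$;
- for every prompt and every $p$, the mean of $L$, averaged also over the logits, is at most $\bar L<\infty$.

Then, almost surely, any two prompts admit a foolproof test.

*Proof:* Runs at $p$ and $p'$ can be coupled to agree until they reach a node with different survivors. The probability of reaching a node depends only on the logits at its proper ancestors. By independence,
$$E|f_j(p)-f_j(p')|\le c\bar L|p-p'|.$$
Applying monotone convergence to dyadic partitions, $f$ almost surely has finite variation on the dyadic rationals. Its values there have a closure of measure zero in the plane.

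At each node, the survivors are unchanged when $p$ decreases slightly. If $p$ is admissible, finitely many runs carry all but an arbitrarily small probability. Hence $f$ is left-continuous at $p$, and $f(p)$ belongs to that closure. The test applies. □

## Deferred Proofs (★)

We use two published results.

**Fact 1** ([21, Theorem 1.1], with the o-minimality of the real exponential field [22]). Let $\Phi(v;\theta)$ be a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, with $\theta\in\mathbb R^d$. On any $N$ values of $v$, it has $O(N^d)$ truth patterns as $\theta$ varies.

For the decoders in Theorem 3, the survival of a token is such a formula in $\theta$ and the node's data. These data are its logits, token counts and static masks. So $N$ nodes have $O(N^d)$ patterns of survivors.

**Fact 2** ([12, Theorem 8]). Let $0<\alpha<1$, and let $F:[0,1]\to(0,1)$ be $\alpha$-Hölder. An $F(q)$-coin can be simulated from $N$ tosses each of a $q$-coin and a fair coin, with $P(N>n)=O(n^{-\alpha/2})$ uniformly in $q$.

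### Proof of Theorem 2

Fix a piece and a large $n$, and put $\varepsilon=e^{-n/\ell}$. Cutting all runs after $n$ tokens changes the tables by $O(\varepsilon)$. Divide the parameter box into $O(\delta^{-2})$ cells of side $\delta=\varepsilon/n$, and fix one cell.

**Step 1: Every node is nearly a ladder.** The order of the tokens does not depend on $T$. Within the cell, their probabilities before truncation change by factors $1+O(\delta)$. We may therefore compute weights at one fixed temperature, while still letting $\theta$ determine the survivors.

For top-p, let $k_+$ be the largest number of survivors at the node over the cell. If the number is constant, merge all survivors into rung 1. Otherwise, take any value $p_0$ from the cell. The first $k_+-1$ tokens have mass at most $p_0+O(\delta)$. Every surviving set has mass at least $\max(p_0-O(\delta),1/V)$. So enlarging each smaller surviving set to these $k_+-1$ tokens costs $O(\delta)$ in total variation.

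Merge those tokens into rung 1, and let token $k_+$ be rung 2. The weight ratio $M$ is at least one because the tokens are sorted.

For min-p, merge the tokens that survive throughout the cell into rung 1. They include the top token. Take a value $\tau_0>0$ from the cell. Every other token that ever survives has weight $\tau_0+O(\delta)$ relative to the top token. Replace that weight by $\tau_0$, at total cost $O(\delta)$. These tokens enter in a fixed order, giving a ladder with at most $V$ rungs and $M\ge1/\tau_0\ge1$.

Let $\tilde P_\theta$ be the modified law of the cut run. Its tables differ from the original ones by $O(n\delta)=O(\varepsilon)$. At a node $v$, it depends on $\theta$ only through the number $K_v(\theta)$ of active rungs. This number is determined by the true survivors at $v$.

**Step 2: One reference law dominates the cell.** Generate a run by choosing rungs according to $R$ at each node. Within rung 1, choose tokens as $\tilde P_\theta$ does. Any unused mass ends the run. Call the resulting law $\mathcal R$. It does not depend on $\theta$.

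Apply (1), padding runs that stop early with increments $C_r$. Outside an event of $\tilde P_\theta$-probability at most $\varepsilon$, we have $\tilde P_\theta(\text{run})\le H\,\mathcal R(\text{run})$, where
$$\ln H=nC_r+(1+\ln r)\sqrt{n\ln(1/\varepsilon)}=\big(\ell C_r+(1+\ln r)\sqrt\ell\big)\ln(1/\varepsilon).$$

**Step 3: Counting tables.** Any $N$ nodes have $O(N^\kappa)$ patterns of survivors. For top-p this is Fact 1. For min-p, survival depends only on the single number $T\ln\tau$, so there are at most $VN+1$ patterns.

Let $\Pi$ be a maximal set of settings in the cell whose modified tables are pairwise more than $2\varepsilon$ apart. Its members have different patterns on the $O(V^n)$ nodes of depth less than $n$. Hence $\ln|\Pi|=O(n)$.

Say that $v$ *separates* $\theta$ and $\theta'$ if $K_v(\theta)\ne K_v(\theta')$. Two runs can be coupled to agree until they meet a separating node. So for distinct $\theta,\theta'\in\Pi$, there is a prompt on which a $\tilde P_\theta$-run meets such a node with probability more than $2\varepsilon$. By Step 2, an $\mathcal R$-run meets one with probability at least $\varepsilon/H$.

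Draw $\lceil2(H/\varepsilon)\ln|\Pi|\rceil$ independent $\mathcal R$-runs for each prompt. A given pair remains unseparated with probability at most $|\Pi|^{-2}$. Some draw therefore separates all pairs. It contains $O(n^2H/\varepsilon)$ nodes, so
$$|\Pi|=O\big((n^2H/\varepsilon)^\kappa\big).$$
Summing over cells, the tables of the piece are covered by $O((n/\varepsilon)^2(n^2H/\varepsilon)^\kappa)$ balls of radius $O(\varepsilon)$. Since $n=\ell\ln(1/\varepsilon)$, this is the claimed bound. □

### Proof of Theorem 3

Again put $\varepsilon=e^{-n/\ell}$ and cut runs after $n$ tokens. By Fact 1, the $O(V^n)$ remaining nodes have $O(V^{nd})$ patterns of survivors.

Within a piece, changing $\theta$ by $\delta$ changes each processed finite logit by $O(n\delta)$. The factor $n$ allows for the frequency penalty. Two settings with the same pattern and distance at most $\varepsilon/n^2$ therefore have tables within $O(\varepsilon)$.

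Thus $O((n^2/\varepsilon)^dV^{nd})$ balls suffice, and $V^n=\varepsilon^{-\ell\ln V}$. □

### Proof of Theorem 5

**(a)** List the $m$-element sets of prompts as $\mathcal X_1,\mathcal X_2,\dots$. In the range of each of the $\kappa$ numbers, choose disjoint open intervals $J^1,J^2,\dots$. Let procedure $i$ be that of Theorem 4, for the prompts $\mathcal X_i$ and the intervals $J^i$.

On prompt $x$, the model tosses fair coins until the first head. If this occurs at toss $i$ and $x\in\mathcal X_i$, it runs procedure $i$. Otherwise it answers no. Then
$$P(L>n)\le\sum_i2^{-i}\cdot2e^{-(n-i)/\ell}=O(e^{-n/\ell}).$$
While each number stays in its interval $J^i$, all other procedures have constant laws, because their thresholds lie outside $J^i$. The table on $\mathcal X_i$ is therefore a constant plus $2^{-i}$ times the table of procedure $i$. So it fills a cube.

**(b)** Let procedure $i$ serve the first $i$ prompts, using its own interval $J^i$ and a sufficiently large scale $\ell_i\ge2$. Since $\psi$ is subexponential, $e^{-n/\ell_i}\le c_i\psi(n)$ for some constant $c_i$. Choose increasing integers $N_i$ with
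$$2^{1-N_i}e^{N_i/\ell_i}c_i\le2^{-i}.$$
Run procedure $i$ if the first head occurs at toss $N_i$ and the prompt is among the first $i$. Otherwise answer no. Then
$$P(L>n)\le2^{-n}+\sum_i2^{-i}\psi(n)=O(\psi(n)).$$
As in (a), the tables on the first $i$ prompts fill a cube. Every finite set of prompts lies in such an initial segment.

**(c)** For $m=1$, use the one-token model from Theorem 6. For $m\ge2$, put $\alpha=1/m$. Traversing the $m$-dimensional Hilbert curve out and back gives an $\alpha$-Hölder map $\gamma$ from $[0,1]$ onto $[0,1]^m$, with $\gamma(0)=\gamma(1)=0$.

List the sets $\mathcal X_i$ as in (a), and choose disjoint nondegenerate closed intervals $J^i\subset(\frac12,1)$. On $J^i$, define
$$(F_x)_{x\in\mathcal X_i}=\tfrac12+\tfrac14|J^i|^\alpha\gamma,$$
with $\gamma$ reparametrized affinely by $J^i$. Set $F_x=\frac12$ everywhere else. Each $F_x$ is $\alpha$-Hölder.

Logits $(0,0)$ give a fair coin. Logits $(1,0)$ give a coin of bias $q=1/(1+e^{-1/T})$, which ranges over $(\frac12,1)$. On prompt $x$, let the model simulate $F_x(q)$ using Fact 2. Its tail is $O(n^{-1/(2m)})=O(n^{-s})$, and its table on $\mathcal X_i$ fills a cube as $q$ crosses $J^i$. □

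## Conclusion

With hidden reasoning, counting decoding parameters no longer tells us how many prompts a foolproof test needs. Finite mean thinking time makes hidden temperature harmless. For top-p and min-p with exponential tails, the worst-case cost is, to leading order, the tail scale multiplied by the information that the truncation rule can reveal per token. For top-p, no subexponential tail bound guarantees a test on finitely many prompts.

We have not closed the factor of order $\ln V$ when all biases are hidden, and we have not treated Mirostat. It also remains open whether trained models are closer to the constructions of Theorem 4 or to the random models of Theorem 7.
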